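\documentclass{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}

\def\cC{{\mathcal C}}
\def\cL{{\mathcal L}}
\def\cB{{\mathcal B}}
\def\cU{{\mathcal U}}
\def\R{{\mathbb R}}
\def\T{{\mathbb T}}
\def\Ran{\R_{\rm an}}
\def\Rexp{\R_{\rm an,exp}}
\newcommand{\jb}[1]{\langle #1\rangle}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\title[A depth threshold for trapped gradient flow]
{A sharp depth threshold for trapped gradient flow in overparametrized softplus networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We find the depth at which gradient flow for the $\cL^2$ cost can be trapped at the constant predictor in the strongly overparametrized networks of Chen and Moore, with softplus activation. For three or more hidden layers, and an open set of linearly independent training data, we construct an open set of initializations from which all outputs converge to the mean label. This happens although zero loss is attainable and the training Jacobian has full rank at all times. For one or two hidden layers, such initializations form a null set. On two training points from our open set, almost every orbit reaches zero loss if and only if there are at most two hidden layers.
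\end{abstract}

\maketitle

\section{Introduction}

A network whose width exceeds the number of training points can fit generic data exactly, at any depth. Chen and Moore \cite{CM} construct such minimizers and give conditions under which the training Jacobian has full rank. They argue that depth can nevertheless obstruct gradient descent, through small derivatives of the activation and through loss of rank. This leaves open whether a smooth, strictly increasing activation allows failure on a set of initializations of positive measure, and whether depth can be its cause.

We answer both questions affirmatively for softplus, and we locate the threshold. With three hidden layers, an open set of orbits switches off the last hidden layer and learns nothing but the mean label. The Jacobian keeps full rank along these orbits. Hence the rank guarantees of \cite{CM} cannot be upgraded to a convergence guarantee, even for almost every initialization. With one or two hidden layers, almost no orbit fails in this way.

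The threshold comes from comparing two distances. If the cost decreases to that of the constant predictor, the parameters can travel only $o(\sqrt F)$ while the excess cost falls to $e^{-F}$. Making the activations in layer $L$ as small as $e^{-F}$ takes a distance of order $F^{1/L}$. These are compatible exactly when $L>2$.

\section{Softplus Networks}

We use the equal-width architecture of \cite{CM}, with scalar output as in their study of the Jacobian. The inputs are $x_j=x_j^{(0)}\in\R^M$ and the labels are $y_j\in\R$, for $j=1,\dots,N$. \emph{Throughout, $M>N$, the inputs are linearly independent, and the labels are not all equal.} The $L\geq1$ hidden layers and the output are
\begin{equation}
 z_j^{(\ell)}=W_\ell x_j^{(\ell-1)}+b_\ell,\qquad
 x_j^{(\ell)}=\sigma(z_j^{(\ell)})\in\R^M,\qquad
 f_j=\jb{w,x_j^{(L)}}+b .
\end{equation}
The softplus function $\sigma(z)=\log(1+e^z)$ acts component-wise. It is a diffeomorphism $\R\to\R_+$, so the construction in \cite{CM} yields zero loss minimizers for every $L$.

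Let $\theta\in\R^K$ collect all weights and biases. All of them are trained:
\begin{equation}\label{eq:flow}
 \dot\theta=-\nabla\cC(\theta),\qquad \cC(\theta)=\frac1{2N}\sum_j(f_j-y_j)^2 .
\end{equation}
Orbits exist for all $t\geq0$, because $|\theta(t)-\theta(0)|^2\leq t\,\cC(\theta(0))$.

\subsection{Orbits that learn nothing}

The best constant predictor is the mean label $\bar y$. Its cost is $\cC_*=\frac1{2N}\sum_j(\bar y-y_j)^2>0$. We study the closed set of initializations that never improve on it,
\begin{equation}
 \cB=\{\theta(0)\in\R^K \,:\, \cC(\theta(t))\geq\cC_*\text{ for all }t\geq0\}.
\end{equation}

Our example needs a condition on the data. Let $x_*$ be the point of the convex hull of the inputs that is nearest to the origin. Then $\jb{x_j,x_*}\geq|x_*|^2$ for all $j$. Let $S$ be the set of indices with equality, so that $x_*$ is a convex combination of the $x_j$ with $j\in S$.

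\begin{definition}[One-sided Data]
The data are \emph{one-sided} if $y_j<\bar y$ for all $j\in S$, or $y_j>\bar y$ for all $j\in S$.
\end{definition}

This is an open condition, since $x_*$ depends continuously on the inputs and $S$ can only shrink under small perturbations. For $N=2$, it says that $\jb{x_1,x_2}>\min\{|x_1|^2,|x_2|^2\}$. For $N\geq3$, it holds for the unit vectors $x_1=e_1$, $x_2=e_2$ with label $0$, together with $x_j=\frac23(e_1+e_2)+\frac13e_j$, $j\geq3$, with label $1$.

\subsection{Depth dichotomy}

The two regimes are as follows.
\begin{itemize}
\item \emph{Shallow networks, $L\leq2$:} an orbit that learns nothing converges to a critical point, and almost no orbit does so.
\item \emph{Deep networks, $L\geq3$:} on one-sided data, an open set of orbits learns nothing and escapes to infinity, without any rank loss.
\end{itemize}

\begin{theorem}\label{thm:shallow}
Let $L\leq2$. Every orbit starting in $\cB$ converges in $\R^K$, and $\cB$ has Lebesgue measure zero.
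\begin{proof}
See Section \ref{sec:shallow}.
\end{proof}
\end{theorem}

\begin{theorem}\label{thm:deep}
Let $L\geq3$, and let the data be one-sided. Then $\cB$ contains a nonempty, open, forward invariant set $\cU$. Along every orbit in $\cU$,
\begin{enumerate}
\item the Jacobian $D=[\partial f_j/\partial\theta]\in\R^{N\times K}$ has rank $N$ at all times;
\item $x_j^{(L)}\to0$ and $f_j\to\bar y$ for all $j$, so that $\cC\to\cC_*$;
\item $|\theta(t)|$ is bounded above and below by positive multiples of $(\log t)^{1/L}$ for large $t$.
\end{enumerate}
\begin{proof}
See Section \ref{sec:deep}.
\end{proof}
\end{theorem}

For two data points, an orbit that beats the constant predictor goes on to zero loss. The two theorems therefore give the following.

\begin{corollary}\label{cor:two}
Let $N=2$ and $\jb{x_1,x_2}>|x_1|^2$. At any width $M>2$, the cost tends to zero from almost every initialization if and only if $L\leq2$.
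\begin{proof}
See Section \ref{sec:two}.
\end{proof}
\end{corollary}

\begin{remark}
Any initialization with an everywhere positive density, such as a Gaussian one, lands in $\cU$ with positive probability. The weights in $\cU$ are large, and we do not claim that this probability is substantial. We also leave two questions open. One is whether a trap exists for data that are not one-sided, such as orthonormal inputs. The other is whether almost every orbit reaches zero loss when $L\leq2$ and $N\geq3$.
\end{remark}

\section{Notations}

\begin{definition}
We fix the following conventions.
\begin{enumerate}
\item $|\cdot|$ is the Euclidean or Frobenius norm, $\odot$ is the entrywise product, and $\jb\theta=1+|\theta|$.
\item $A\asymp B$ means that $A/B$ lies between two positive constants. The letters $c,C$ denote positive constants that may change from line to line.
\item The residuals are $r_j=(f_j-y_j)/N$. Those of the constant predictor are $\rho_j=(\bar y-y_j)/N$. Thus $\sum_j\rho_j=0$, and some $\rho_j$ is nonzero.
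\item $u=(w,b-\bar y)$ lists the centered output parameters.
\item $E=\cC-\cC_*$ is the excess cost, and $F=\log(1/E)$ where $E>0$.
\item A critical point of $\cC$ is a \emph{strict saddle} if its Hessian has a negative eigenvalue. It is \emph{trivial} if $f_j=\bar y$ for all $j$.
\end{enumerate}
\end{definition}

\section{Shallow Networks}
\label{sec:shallow}

In this section we prove Theorem \ref{thm:shallow}. We first exclude escape to infinity, and then show that the trivial critical points attract only a null set.

\subsection{Other Work}

We know of no earlier open set of failing orbits for a standard, fully trained network with smooth, strictly increasing activation and linearly independent inputs, nor of a depth threshold for such failure. The closest results, and the ideas that we borrow, are these.

\begin{itemize}
\item For linearly independent inputs, critical points with full rank weight matrices are global minima \cite{GT,NH}. Convergence to zero loss is known if $DD^T$ is \emph{uniformly} positive along the orbit \cite{CE}, and from specially chosen initializations \cite{Cha}. Theorem \ref{thm:deep} shows that uniformity cannot be dropped.

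\item Suboptimal local minima for smooth activations are constructed at any width in \cite{DLS}, for generic inputs with $N>(M^2+3M)/2$. Local minima at infinite parameter values of sigmoid networks are constructed in \cite{PS}. The latter is a statement about nearby values of the cost, and does not determine the orbits.

\item ReLU networks can die because the derivative of ReLU vanishes on a half-line \cite{LSSK}. Depth can slow down the training of linear networks exponentially \cite{Sha}. Here $\sigma'>0$, and the failure is permanent.

\item Divergent orbits are studied by o-minimal methods in \cite{KGDJ}. An open set of divergent orbits with suboptimal loss appears in \cite{Div}, for a model in which a trainable scalar multiplies the difference between a network and a fixed reference network.

\item Inside our trap, the hidden layers behave like a deep linear classifier with exponential loss. Alignment with the maximal margin direction, balance between layers, and the rate $(\log t)^{1/L}$ are familiar from that setting \cite{DHL,JT,LL}. Our estimate on $V_\perp$ in Section \ref{sec:deep} adapts an argument of \cite{JT}.

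\item The proof of Proposition \ref{prop:loj} uses truncation of logarithmic-exponential series, a method taken from \cite{DMM97}.
\end{itemize}

\subsection{Preliminaries}

We use three known facts about a real analytic function $g$ and its gradient flow.
\begin{enumerate}
\item[(G1)] Near any point $\theta_0$, one has $|\nabla g|\geq|g-g(\theta_0)|^\nu$ for some $\nu\in(0,1)$ \cite{Loj}.
\item[(G2)] The initial points whose orbits converge to a strict saddle form a null set. This follows from the center-stable manifold theorem; see \cite{BRTW}.
\item[(G3)] If a nonstationary orbit converges to $\theta_\infty$, then $(\theta(t)-\theta_\infty)/|\theta(t)-\theta_\infty|$ converges \cite{KMP}.
\end{enumerate}

The following bound on the distance traveled holds at every depth.

\begin{lemma}\label{lem:budget}
Along an orbit in $\cB$, for all $s\geq0$,
\begin{equation}\label{eq:budget}
 \int_s^\infty\Big(E+\frac1{2N}\sum_j(f_j-\bar y)^2\Big)dt\leq\frac12|u(s)|^2 .
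\end{equation}
If the orbit is not stationary, then $E>0$, $F\to\infty$, and for $s<t$,
\begin{equation}\label{eq:CS}
 \Big(\int_s^t|\dot\theta|\Big)^2\leq\big(F(t)-F(s)\big)\int_s^\infty E .
\end{equation}
In particular, $\jb{\theta(t)}^2=o(F(t))$ as $t\to\infty$.
\begin{proof}
The quantity $f_j-\bar y$ is linear in $u$. Hence
\[
 -\frac12\frac d{dt}|u|^2=\sum_jr_j(f_j-\bar y)=E+\frac1{2N}\sum_j(f_j-\bar y)^2,
\]
which gives \eqref{eq:budget}. On a nonstationary orbit, $E$ is nonnegative, strictly decreasing and integrable. So it is positive and tends to zero. Since $|\dot\theta|^2=-\dot E=E\dot F$, the Cauchy--Schwarz inequality gives \eqref{eq:CS}. Thus $\limsup_{t\to\infty}\jb{\theta(t)}^2/F(t)\leq\int_s^\infty E$ for every $s$, and we let $s\to\infty$.
\end{proof}
\end{lemma}

\subsection{A Gradient Inequality at Infinity}

A small value of $E$ may come from cancellation rather than from small activations. The next result covers both possibilities.

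\begin{proposition}\label{prop:loj}
For every $L\geq1$ there is $A\geq2$ such that, for all $\theta\in\R^K$,
\begin{equation}\label{eq:loj}
 0<E(\theta)\leq e^{-A\jb\theta^L}\quad\Longrightarrow\quad|\nabla\cC(\theta)|\geq E(\theta)^{1-1/A}.
\end{equation}
\end{proposition}

The proof rests on the following published facts. Here $\Ran$ is the real field with restricted analytic functions, and $\Rexp$ is its expansion by $\exp$. For an ordered abelian group $\mathfrak G$, written multiplicatively, $\R((\mathfrak G))$ is the ordered field of real Hahn series with monomials in $\mathfrak G$. Restricted analytic functions act on it by Taylor expansion.

\begin{enumerate}
\item[(T1)] If $\varphi(a,v)$ is definable in $\Ran$, there is a finite set of rationals $q$ with the following property. For each $a$, either $\varphi(a,v)=0$ for all small $v>0$, or $\varphi(a,v)/v^q$ has a finite nonzero limit as $v\downarrow0$ for one of these $q$ \cite{Mil}.
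\item[(T2)] If $\mathfrak G$ is divisible, then $\R((\mathfrak G))$ is a model of the theory of $\Ran$. This theory is model complete, so inclusions between its models are elementary \cite{DMM94}.
\item[(T3)] The field $\T$ of logarithmic-exponential series is an elementary extension of $\Rexp$. It is a subfield of $\R((\mathfrak M))$, with the same restricted analytic functions, for a divisible group of monomials $\mathfrak M\subset\T$. It is closed under truncation of series. If all monomials of $z\in\T$ are infinite, then $e^z\in\mathfrak M$ \cite{DMM97,DMM01}.
\end{enumerate}

\begin{proof}[Proof of Proposition \ref{prop:loj}]
\emph{Step 1: a local inequality with uniform exponent.}
Softplus satisfies
\[
 \sigma(z+\zeta)-\sigma(z)=\chi(\sigma'(z),\zeta),\qquad\chi(s,\zeta)=\log\big(1+s(e^\zeta-1)\big).
\]
The function $\chi$ is analytic near $[0,1]\times[-1,1]$. We set it to zero outside this rectangle, which makes it definable in $\Ran$. Let $\pi(\theta)$ list $\theta$, all activations $x_j^{(\ell)}$, and all slopes $s_j^{(\ell)}=\sigma'(z_j^{(\ell)})$. For an increment $\eta=(W_\ell',b_\ell')_\ell$ of the parameters, put $\Delta_j^{(0)}=0$ and
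\[
 \zeta_j^{(\ell)}=W_\ell'x_j^{(\ell-1)}+(W_\ell+W_\ell')\Delta_j^{(\ell-1)}+b_\ell',\qquad
 \Delta_j^{(\ell)}=\chi(s_j^{(\ell)},\zeta_j^{(\ell)}).
\]
The increment of the cost is a polynomial in $\pi$, $\eta$ and the $\Delta_j^{(L)}$. We obtain a function $\Psi(\pi,\eta)$, definable in $\Ran$, with
\begin{equation}\label{eq:Psi}
 \cC(\theta+\eta)-\cC(\theta)=\Psi(\pi(\theta),\eta)\qquad\text{for }|\eta|<c\jb\theta^{-L}.
\end{equation}
Now let the entries of $\pi$ vary independently, with slopes in $[0,1]$. Each $\Psi(\pi,\cdot)$ is analytic near $0$ and vanishes there. We claim that there is one rational $\nu\in(0,1)$ such that
\begin{equation}\label{eq:unif}
 \forall\pi\ \ \exists\delta>0\ \ \forall|\eta|<\delta:\qquad|\nabla_\eta\Psi(\pi,\eta)|\geq|\Psi(\pi,\eta)|^\nu .
\end{equation}
Let $\varphi(\pi,\delta,v)$ be the infimum of $1$ and of the values $|\nabla_\eta\Psi|$ at points of differentiability with $|\eta|<\delta$ and $|\Psi|=v$. By (G1), for each $\pi$ there is $\delta$ such that the exponent of $\varphi(\pi,\delta,\cdot)$ in (T1) is less than $1$. Choose $\nu<1$ above all of the finitely many exponents that are less than $1$. Then $\varphi\geq v^\nu$ for small $v$, and shrinking $\delta$ gives \eqref{eq:unif}.

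\emph{Step 2: truncating a counterexample.}
Suppose that \eqref{eq:loj} fails for every real $A\geq2$. By (T3), it fails for an infinite $A\in\T$ at some $\theta\in\T^K$. Put $H=\jb\theta^L$. Call a series \emph{negligible} if its absolute value is at most $e^{-mH}$ for all $m\in\mathbb N$. Then $E(\theta)$ is negligible. Define
\[
 \mathfrak N=\{\mathfrak m\in\mathfrak M:\ |\log\mathfrak m|\leq mH\text{ for some }m\in\mathbb N\},\qquad\Bbbk=\R((\mathfrak N)).
\]
The subgroup $\mathfrak N$ is convex and divisible. Every positive element of $\Bbbk$ exceeds every negligible series.

Each monomial in a coordinate of $\theta$ either belongs to $\mathfrak N$ or is negligible. Deleting the negligible ones is a truncation. It produces $\bar\theta\in(\Bbbk\cap\T)^K$ such that $\eta=\theta-\bar\theta$ is negligible.

Let $z\in\Bbbk\cap\T$ with $|z|\leq mH$ for some $m\in\mathbb N$. Split $z$ into its infinite, real and infinitesimal parts. Their exponentials are, respectively, a monomial in $\mathfrak N$, a real number, and a value of a restricted analytic function on $\Bbbk\cap\T$. So $e^z\in\Bbbk\cap\T$. The same follows for $\sigma'(z)=e^z/(1+e^z)$ and $\sigma(z)=\max\{z,0\}+\log(1+e^{-|z|})$.

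All preactivations at $\bar\theta$ are $O(H)$, because $|z_j^{(\ell)}|\leq C\jb\theta^\ell$. Induction over the layers now shows that $\pi(\bar\theta)$ and $E(\bar\theta)$ have entries in $\Bbbk\cap\T$. Since $\nabla\cC$ grows polynomially, $E(\theta)-E(\bar\theta)$ is negligible. Therefore $E(\bar\theta)$ is a negligible element of $\Bbbk$, that is, $E(\bar\theta)=0$.

\emph{Step 3: transfer.}
By (T2), statement \eqref{eq:unif} holds in $\Bbbk$. For $\pi=\pi(\bar\theta)$ it provides a positive $\delta\in\Bbbk$, and the same $\delta$ works in $\R((\mathfrak M))$ by model completeness. Our $\eta$ is negligible, so $|\eta|<\delta$. Thus the inequality in \eqref{eq:unif} holds at $(\pi(\bar\theta),\eta)$ in $\R((\mathfrak M))$, and hence in $\T$. By \eqref{eq:Psi} and $E(\bar\theta)=0$, it reads
\[
 |\nabla\cC(\theta)|\geq E(\theta)^\nu\geq E(\theta)^{1-1/A}.
\]
This contradicts the choice of $\theta$.
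\end{proof}

\begin{proposition}\label{prop:conv}
Let $L\leq2$. Every orbit in $\cB$ converges to a trivial critical point. For large $t$, its remaining length satisfies
\begin{equation}\label{eq:length}
 \Lambda(t):=\int_t^\infty|\dot\theta|\leq A\,E(t)^{1/A}.
\end{equation}
\begin{proof}
For a stationary orbit, this follows from \eqref{eq:budget}. Otherwise, Lemma \ref{lem:budget} gives $A\jb\theta^L\leq A\jb\theta^2\leq F$ for large $t$. Then Proposition \ref{prop:loj} applies, and
\[
 -\frac d{dt}\big(AE^{1/A}\big)=E^{1/A-1}|\nabla\cC|^2\geq|\dot\theta|.
\]
This proves \eqref{eq:length}, so the orbit converges to a critical point. That point is trivial by \eqref{eq:budget}.
\end{proof}
\end{proposition}

\subsection{One Hidden Layer}

Write $h_j=x_j^{(1)}$. Since the inputs are linearly independent, $(W_1,b_1)\mapsto(h_1,\dots,h_N)$ is a submersion. We may therefore use the $h_j$ as independent local coordinates when testing for a strict saddle. We will repeatedly use that a symmetric form $\mathsf H$ has a negative eigenvalue if $\mathsf H(e,e)=0$ and $\mathsf H(e,e')\neq0$ for some vectors $e,e'$.

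Let $L=1$. At a trivial critical point, $\partial\cC/\partial h_j=\rho_jw$ vanishes for all $j$, so $w=0$. The cost is then constant in the $h_j$, while the mixed derivative in $w$ and $h_j$ is $\rho_jI$. So the point is a strict saddle. Proposition \ref{prop:conv} and (G2) prove Theorem \ref{thm:shallow} for $L=1$.

\subsection{Two Hidden Layers}

For $L=2$, some trivial critical points are not strict saddles. Write $W=W_2$, with rows $W^k$, and put
\[
 z_j=Wh_j+b_2,\qquad p=\sum_j\rho_jh_j,\qquad\Sigma=\{u=0,\ W=0,\ p=0\}.
\]
The map $(W_1,b_1)\mapsto p$ is a submersion, so $\Sigma$ is an analytic submanifold of positive codimension.

\begin{lemma}\label{lem:class}
A trivial critical point is a strict saddle or lies in $\Sigma$.
\begin{proof}
Fix $j$ with $\rho_j\neq0$. Suppose first that $w\neq0$. Then $\delta=\rho_j\,w\odot\sigma'(z_j)$ is nonzero, and $W^T\delta=\partial\cC/\partial h_j=0$. So the square matrix $W$ has a kernel vector $e\neq0$. Moving $h_j$ along $e$ leaves the cost unchanged. The mixed derivative with the variation $\delta e^T$ of $W$ is $|\delta|^2|e|^2\neq0$. Thus the point is a strict saddle.

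Suppose now that $w=0$, and hence $b=\bar y$. The cost is constant in the hidden parameters, and $\partial\cC/\partial w_k=g_k:=\sum_i\rho_i\sigma(z_{i,k})$. Unless the point is a strict saddle, each $g_k$ has zero gradient. The derivative in $h_j$ gives $W^k=0$. The derivative in $W^k$ then gives $p=0$.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:normal}
Near each point of $\Sigma$ there are analytic coordinates $(\mu,\xi,\tau)$, with $\mu\in\R$ and $\xi=(v,W,p)$, such that $\Sigma=\{\mu=0,\xi=0\}$ and $|u|\asymp|\mu|+|v|$. With $n=|\mu|+|\xi|$, the flow is
\begin{equation}\label{eq:normal}
 \dot\mu=-a(\tau)\mu+O(n^2),\qquad
 \dot\xi=-G_\tau\nabla P_\tau(\xi)+O(|\mu|n+n^3),\qquad
 \dot\tau=O(n^2).
\end{equation}
Here $a\geq1$, the matrix $G_\tau$ is positive definite, and $P_\tau$ is a cubic form, all analytic in $\tau$. The Hessian of $P_\tau$ has a negative eigenvalue wherever $v\neq0$.
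\begin{proof}
Let $s,s',s''$ be the vectors $\sigma(b_2),\sigma'(b_2),\sigma''(b_2)$. Define
\[
 \mu=\frac1N\sum_jf_j-\bar y,\qquad v=(I+ss^T)^{-1}\big(w-(b-\bar y)s\big).
\]
Let $\tau$ consist of $b_2$ and of functions that complete $p$ to a chart for $(W_1,b_1)$. For fixed hidden parameters, $u\mapsto(\mu,v)$ is linear, and it is invertible when $W=0$. So we have a chart, and $|u|\asymp|\mu|+|v|$.

From $f_j=b+\jb{w,s}+O(n^2)$ we get
\[
 w=v+O(|\mu|+n^2),\qquad r_j=\rho_j+O(|\mu|+n^2),\qquad\sum_jr_j=\mu .
\]
Hence $\dot b=-\mu$ and $\dot b_2=O(n^2)$. Expanding $\sigma$ at $b_2$ gives, up to errors $O(|\mu|n+n^3)$,
\begin{align*}
 \dot w_k&=-\mu s_k-s_k'\jb{W^k,p}-\tfrac12s_k''\sum_j\rho_j\jb{W^k,h_j}^2,\\
 \dot W^k&=-v_k\Big(s_k'p+s_k''\sum_j\rho_j\jb{W^k,h_j}h_j\Big),\\
 \dot p&=-\Pi\Pi^T\sum_kv_ks_k'W^k,
\end{align*}
where $\Pi$ is the derivative of $p$ with respect to $(W_1,b_1)$. Within the same error, $h_j$ and $\Pi$ may be evaluated at $p=0$, which makes them functions of $\tau$. The first layer moves with speed $O(n^2)$, and the term $-\mu s$ cancels in $\dot w-\dot b\,s$. This yields \eqref{eq:normal} with $a=1+|s|^2$, $G_\tau=\operatorname{diag}\big((I+ss^T)^{-1},I,\Pi\Pi^T\big)$, and
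\[
 P_\tau(\xi)=\sum_kv_k\Big(s_k'\jb{W^k,p}+\tfrac12s_k''\sum_j\rho_j\jb{W^k,h_j}^2\Big).
\]
This form is affine in $p$, and its mixed derivative in $p$ and $W^k$ is $v_ks_k'I$. The last assertion follows.
\end{proof}
\end{lemma}

\begin{proposition}\label{prop:Sigma}
The points of $\cB$ whose orbits converge to a point of $\Sigma$ form a null set.
\begin{proof}
We may ignore stationary orbits. The time-$t$ maps of the flow are diffeomorphisms onto their images, so preimages of null sets are null. Since countably many charts cover $\Sigma$, it suffices to consider orbits that remain in one relatively compact chart from Lemma \ref{lem:normal} and converge to some $(0,0,\tau_\infty)$ in it. By (G3), the limit
\[
 (\mu_0,\xi_0)=\lim_{t\to\infty}\frac{(\mu,\xi)}{|\theta-\theta_\infty|}
\]
exists. Let $v_0$ be the $v$-component of $\xi_0$.

We claim that $(\mu_0,v_0)\neq0$. Otherwise $|u|=o(\Lambda)$. Define $t_i$ by $\Lambda(t_i)=2^{-i}$. By \eqref{eq:budget} and \eqref{eq:CS},
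\[
 4^{-i-1}\leq\tfrac12|u(t_i)|^2\big(F(t_{i+1})-F(t_i)\big),
\]
so $F(t_i)/i\to\infty$. This contradicts \eqref{eq:length}, which says $2^{-i}\leq Ae^{-F(t_i)/A}$. Two cases remain.

\emph{Case 1: $\mu_0\neq0$.}
Then $n\asymp|\mu|$ for large $t$, and \eqref{eq:normal} gives $t^{-1}\log n\to-a(\tau_\infty)$. The Laplacian $\Delta\cC$ tends to $a(\tau_\infty)$ along the orbit, as the linearization of \eqref{eq:normal} shows. So there are a rational $q>0$ and an integer $t_0$ such that
\[
 n\leq e^{-qt}\quad\text{and}\quad\Delta\cC\leq\tfrac32q\qquad\text{for }t\geq t_0 .
\]
Fix $q$ and $t_0$, and let $Z_t$ be the set of positions at time $t$ of all orbits in the chart obeying these bounds. Since $\Sigma$ has codimension at least two, $\operatorname{vol}Z_t\leq Ce^{-2qt}$. By Liouville's formula, $\operatorname{vol}Z_t\geq e^{-3q(t-t_0)/2}\operatorname{vol}Z_{t_0}$. Hence $Z_{t_0}$ is null.

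\emph{Case 2: $\mu_0=0$ and $v_0\neq0$.}
Fix $\tau_*$ and a unit vector $\omega$ with nonzero $v$-component. The matrix $J=-G_{\tau_*}\nabla^2P_{\tau_*}(\omega)$ is self-adjoint for the inner product defined by $G_{\tau_*}^{-1}$, and it has a positive eigenvalue. Let $\lambda$ be the smallest positive one. For small $\eta>0$, consider the convex open set
\[
 \Omega=\{|\tau-\tau_*|<\eta,\ \text{ and }\ |\mu|+|\xi-\epsilon\omega|<\eta\epsilon\ \text{ for some }0<\epsilon<\eta\}.
\]
Let $Z_\Omega$ be the Borel set of points whose forward orbits stay in $\Omega$ and satisfy $\xi\to0$. We show that it is null when $\eta$ is small.

The remainders in \eqref{eq:normal} are analytic, so their Taylor expansions in $(\mu,\xi)$ may be differentiated. On $\Omega$ this gives
\[
 \partial_\mu\dot\mu\leq-\tfrac12,\qquad\partial_\xi\dot\xi=|\xi|\big(J+O(\eta)\big),\qquad\partial_\tau(\dot\mu,\dot\xi,\dot\tau)=O(\eta|\xi|).
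\]
All other blocks of the derivative of the vector field are $O(|\xi|)$.

Let $(d_\mu,d_\xi,d_\tau)$ be the difference of two orbits in $Z_\Omega$. Split $d_\xi=d_++d_-$ according to the positive and nonpositive eigenvalues of $J$, and measure $d_\pm$ in the inner product above. Consider the cone
\begin{equation}\label{eq:cone}
 |d_-|<|d_+|,\qquad\sqrt\eta\,|d_\tau|<|d_+|,\qquad|d_\mu|<\sqrt\eta\,|d_+| .
\end{equation}
Let $\bar\epsilon(t)\in(0,2\eta)$ be the average of $|\xi|$ over the segment joining the two orbits. In the closure of the cone, integration along this segment gives
\[
 \dot d_\xi=\bar\epsilon Jd_\xi+O(\sqrt\eta\,\bar\epsilon|d_+|),\qquad
 \dot d_\tau=O(\bar\epsilon|d_+|),\qquad
 \dot d_\mu=-\bar a\,d_\mu+O(\bar\epsilon|d_+|),
\]
with $\bar a\geq\frac12$. For small $\eta$, it follows that $\frac d{dt}|d_+|\geq\frac\lambda2\bar\epsilon|d_+|$. The quantities $|d_-|$ and $\sqrt\eta|d_\tau|$ grow at rate at most $C\sqrt\eta\,\bar\epsilon|d_+|$. Moreover, $|d_\mu|$ decreases whenever it equals $\sqrt\eta|d_+|$.

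A difference that starts in \eqref{eq:cone} therefore stays there, with $|d_+|$ increasing. This is incompatible with $d_\xi\to0$. So $Z_\Omega$ meets each line parallel to a fixed eigenvector for $\lambda$ at most once, and it is null by Fubini's theorem.

An orbit in Case 2 eventually enters $Z_\Omega$ if $|\tau_\infty-\tau_*|<\eta$ and $|\xi_0/|\xi_0|-\omega|<\eta$. Countably many such neighborhoods cover all possible pairs $(\tau_\infty,\xi_0/|\xi_0|)$. This finishes the proof.
\end{proof}
\end{proposition}

Proposition \ref{prop:conv}, Lemma \ref{lem:class}, (G2) and Proposition \ref{prop:Sigma} together prove Theorem \ref{thm:shallow} for $L=2$.

\subsection{Two Data Points}
\label{sec:two}

\begin{proof}[Proof of Corollary \ref{cor:two}]
By Theorems \ref{thm:shallow} and \ref{thm:deep}, it suffices to show that $\cC\to0$ on every orbit starting outside $\cB$. For $N=2$,
\[
 \cC\geq\tfrac18\big((f_1-f_2)-(y_1-y_2)\big)^2,\qquad\cC_*=\tfrac18(y_1-y_2)^2 .
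\]
Once $\cC<\cC_*$, the difference $|f_1-f_2|$ is therefore bounded away from zero. The outputs are bounded, so $y_j=\alpha f_j+\alpha'$ for $j=1,2$, with bounded coefficients $\alpha(t),\alpha'(t)$.

The variation $\big((1-\alpha)w,(1-\alpha)b-\alpha'\big)$ of $(w,b)$ changes $f_j$ at rate $f_j-y_j$, and so changes $\cC$ at rate $2\cC$. Hence $\cC\leq C\jb\theta|\nabla\cC|$. Since $\jb{\theta(t)}^2\leq C(1+t)$, we obtain $\dot\cC\leq-c\,\cC^2/(1+t)$. This forces $\cC\to0$.
\end{proof}

\section{Proof of Theorem \ref{thm:deep}}
\label{sec:deep}

\begin{proof}
After changing the signs of the labels, $w$ and $b$ if necessary, we may assume that
\[
 \beta:=\tfrac12\min_{j\in S}(\bar y-y_j)>0 .
\]
The samples in $S$ will push the last hidden layer towards $-\infty$. The other samples will be carried along at a faster rate, so that they cannot resist.

\emph{Step 1: the trapping region.}
Put $\tilde x_j=(x_j,1)$, $\tilde x_*=(x_*,1)$, and $\lambda_j=\jb{\tilde x_j,\tilde x_*}/|\tilde x_*|^2$. Then $\lambda_j=1$ for $j\in S$, and $\lambda_j>1$ otherwise. Decompose the first layer orthogonally as
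\[
 [\,W_1\ \ b_1\,]=V_1\tilde x_*^T/|\tilde x_*|+V_\perp,\qquad V_1\in\R^{M\times1},\qquad V_\perp\tilde x_*=0 .
\]
Thus $z_j^{(1)}=\lambda_j|\tilde x_*|V_1+V_\perp\tilde x_j$. Let $V_\ell=W_\ell$ for $1<\ell<L$, and $V_L=-W_L$. Put $R=|V_1|$ and $\kappa=2-R^{-1/2}$.

For a large constant $T$, let $\cU$ be the set on which $R>T$, all entries of $V_1,\dots,V_L$ are positive, and the following hold.
\begin{enumerate}
\item[(U1)] For $\ell<L$ and all $m,m'$, row $m$ of $V_\ell$ is entrywise less than $\kappa$ times row $m'$, and column $m$ of $V_{\ell+1}$ is entrywise less than $\kappa$ times column $m'$.
\item[(U2)] Each row sum of $V_L$ is less than three times any other.
\item[(U3)] $R^2/2<|V_\ell|^2<2R^2$ for $2\leq\ell\leq L$.
\item[(U4)] $|b_\ell|<R$ for $2\leq\ell\leq L$, and $|b-\bar y|<\beta$.
\item[(U5)] $|w_k-1|<\frac12-R^{-1/2}$ for all $k$, and $|V_\perp|^2<1-R^{-1/2}$.
\end{enumerate}
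This set is open. To see that it is nonempty, give each $V_\ell$ equal entries and norm $R$, and take $V_\perp=0$, $b_2=\dots=b_L=0$, $w_k=1$ and $b=\bar y$.

All estimates below hold on the closure of $\cU$ for sufficiently large $T$. Their constants depend only on the data, $M$ and $L$.

\emph{Step 2: the vector field.}
By (U1)--(U3), every entry of every $V_\ell$ is $\asymp R$. Define $h^0=|\tilde x_*|$ and $h^\ell=V_\ell h^{\ell-1}$, so that the entries of $h^\ell$ are $\asymp R^\ell$. For $z>0$, we have $\sigma(z)=z+O(e^{-z})$ and $\sigma'(z)=1+O(e^{-z})$. Induction over the layers gives, entrywise,
\begin{equation}\label{eq:forward}
 x_j^{(\ell)}=\lambda_jh^\ell\big(1+O(R^{-1})\big),\quad\sigma'(z_j^{(\ell)})=1+O(e^{-cR})\quad(1\leq\ell<L),\qquad
 z_j^{(L)}=-\lambda_jh^L\big(1+O(R^{-1})\big).
\end{equation}
In particular, $0<f_j-b\leq e^{-cR^L}$. By (U4), all residuals are bounded, and $r_j\geq\beta/N$ for $j\in S$. Put
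\[
 \gamma_{kj}=w_kr_j\sigma'(z_{j,k}^{(L)}),\qquad\Gamma_k=\sum_{j\in S}\gamma_{kj}>0,\qquad\Gamma=\sum_k\Gamma_k .
\]
For $z<0$, we have $\sigma(z)\asymp\sigma'(z)\asymp e^z$. Since $\lambda_j>1$ off $S$, \eqref{eq:forward} implies
\begin{equation}\label{eq:gamma}
 \gamma_{kj}\asymp\exp z_{j,k}^{(L)}\quad(j\in S),\qquad
 |\gamma_{kj}|+\exp z_{j,k}^{(L)}\leq e^{-cR^L}\Gamma_k\quad(j\notin S).
\end{equation}

Let $\gamma_j=(\gamma_{kj})_k=\partial\cC/\partial z_j^{(L)}$. For $\ell<L$, backpropagation expresses $-\partial\cC/\partial z_j^{(\ell)}$ as the product $V_{\ell+1}^T\cdots V_L^T\gamma_j$, with diagonal factors $I+O(e^{-cR})$ inserted. Define $d^L=(\Gamma_k)_k$ and $d^\ell=V_{\ell+1}^Td^{\ell+1}$. In $\dot V_\ell$, all terms with $j\in S$ are positive, and the others are exponentially smaller by \eqref{eq:gamma}. Therefore, entrywise,
\begin{equation}\label{eq:V}
 \dot V_\ell=d^\ell(h^{\ell-1})^T\big(1+O(R^{-1})\big),\qquad1\leq\ell\leq L .
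\end{equation}
It follows that
\begin{equation}\label{eq:R}
 \dot R\asymp\Gamma R^{L-1}>0,\qquad|\dot V_\ell|=O(\dot R),\qquad|\dot b_\ell|=O(\dot R/R)\quad(2\leq\ell\leq L).
\end{equation}

We also claim that
\begin{equation}\label{eq:slow}
 |\dot w_k|\leq C\Gamma,\qquad\frac d{dt}|V_\perp|^2\leq C\Gamma .
\end{equation}
The first bound follows from $\dot w_k=-\sum_jr_j\sigma(z_{j,k}^{(L)})$ and \eqref{eq:gamma}. For the second, let $q_{kj}$ be the $k$th entry of $V_L\cdots V_2V_\perp\tilde x_j$. The exponentially small errors absorb all powers of $R$, so
\[
 \frac12\frac d{dt}|V_\perp|^2=\sum_k\sum_{j\in S}\gamma_{kj}q_{kj}+O(\Gamma),\qquad
 z_{j,k}^{(L)}-z_{i,k}^{(L)}=q_{ki}-q_{kj}+O(1)\quad(i,j\in S).
\]
Recall that $V_\perp\tilde x_*=0$ and that $\tilde x_*$ is a convex combination of the $\tilde x_i$ with $i\in S$. So for each $k$ there is $i\in S$ with $q_{ki}\leq0$. Comparison with this sample gives $\gamma_{kj}\leq C\Gamma e^{-q_{kj}}$ for all $j\in S$. Terms with $q_{kj}\leq0$ are nonpositive, and $qe^{-q}\leq1$ for $q>0$. This proves \eqref{eq:slow}.

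\emph{Step 3: invariance.}
The quantity $R$ increases, and the entries of the $V_\ell$ are $\asymp R$. So at a first exit time from $\cU$, one of (U1)--(U5) would become an equality. We show that in each case the vector field points strictly inward.

(U1). Suppose $e=\kappa e'$ for a pair of entries compared in (U1), with indices $\ell,m,m'$. The non-strict form of (U1) gives $h_m^\ell\leq\kappa h_{m'}^\ell$ and $d_m^\ell\leq\kappa d_{m'}^\ell$. By \eqref{eq:V} and \eqref{eq:R}, $\dot e\leq\kappa\dot e'+O(\dot R/R)$. On the other hand, $\dot\kappa e'\asymp\dot R/\sqrt R$. Hence $\frac d{dt}(\kappa e'-e)>0$.

(U2). Suppose that the sum of row $k$ is three times that of row $k'$. The entries of $h^{L-1}$ differ by a factor of at most two, so $h_k^L\geq\frac32h_{k'}^L$. By \eqref{eq:forward} and \eqref{eq:gamma}, $\Gamma_k\leq\Gamma_{k'}$. By \eqref{eq:V}, the first row sum grows at most $1+O(R^{-1})$ times as fast as the second.

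(U3). By \eqref{eq:V}, $\frac d{dt}|V_\ell|^2=2\jb{d^\ell,h^\ell}(1+O(R^{-1}))$, and $\jb{d^\ell,h^\ell}$ does not depend on $\ell$. So this derivative is $1+O(R^{-1})$ times $\frac d{dt}R^2$.

(U4). We have $|\dot b_\ell|<\dot R$ by \eqref{eq:R}, and
\begin{equation}\label{eq:b}
 \dot b=-(b-\bar y)+O(e^{-cR^L}).
\end{equation}

(U5). Here the depth enters. Since $L\geq3$, \eqref{eq:R} gives $\Gamma=O(\dot R/R^2)$. By \eqref{eq:slow}, the left sides in (U5) grow at rate at most $C\dot R/R^2$. The right sides grow at the larger rate $\frac12\dot R/R^{3/2}$.

Thus $\cU$ is forward invariant.

\emph{Step 4: asymptotics and rank.}
By \eqref{eq:forward}, \eqref{eq:gamma} and \eqref{eq:R},
\[
 e^{-CR^L}\leq\frac d{dt}R^L\leq e^{-cR^L}.
\]
Integration gives $R^L\asymp\log t$ for large $t$. Since $|\theta|\asymp R$, this proves (3). Then $x_j^{(L)}\to0$ by \eqref{eq:forward}, and $b\to\bar y$ by \eqref{eq:b}. As $w$ is bounded, (2) follows. The cost decreases to $\cC_*$, so $\cU\subset\cB$.

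Finally, every path from the first hidden layer to the output contains exactly one negative weight. All entries of $\partial f_j/\partial z_j^{(1)}$ are therefore negative. So the derivative of $f_j$ with respect to the first row of $W_1$ is a nonzero multiple of $x_j$. These vectors are linearly independent, which proves (1).
\end{proof}

\begin{remark}
The construction also applies to the $Q$ linearly independent class labels in $\R^Q$ considered in \cite{CM}, provided that some class occurring in the data has no member in $S$. Choose $e\in\R^Q$ whose inner product is $1$ with the label of that class and $0$ with the other labels. Then $\jb{e,\bar y-y_j}>0$ for $j\in S$. In (U4) and (U5), keep $b$ near $\bar y$ and each column $w_k$ of the output matrix near $e$, with small constants in place of $\beta$ and $\frac12$. After replacing $w_kr_j$ by $\jb{w_k,r_j}$, the proofs of (2) and (3) are unchanged.
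\end{remark}

\end{document}
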